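# The computational complexity of finite-block step-size design for directional discrete-gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a positive definite quadratic, a block of $s$ directional Itoh–Abe updates is a product of relaxed projections. Yang proposed choosing the steps to minimise the energy norm of this product, and solved the two-dimensional problem by examining $2^{s-2}$ vertices. We ask how hard this design problem is. When the stage parameters are bounded by $\eta<1$, an explicit rule is optimal in two dimensions and takes $O(s)$ arithmetic operations. In three dimensions it is NP-hard to decide whether the optimum is zero. For arbitrary dimension and directions, and assuming $\mathrm P\ne\mathrm{NP}$, the best polynomial-time approximation ratio for the guaranteed energy decrease is $1+\Theta(\eta^2/(1-\eta^2))$. If all positive steps are allowed, the ratio $2s+1$ is attainable and $s^{1-\varepsilon}$ is not. For cyclic coordinate directions, the method is SOR with one parameter per update. Exact termination in two sweeps is then decidable in polynomial time. Exact termination in three sweeps is complete for the existential theory of the reals, even for red–black matrices with arbitrarily small Jacobi spectral radius.

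**Keywords:** Itoh–Abe method, Successive overrelaxation, Step-size selection, Hardness of approximation, Existential theory of the reals

**MSC Classification:** 65F10, 65K05, 68Q17

## 1 Introduction

We consider the minimisation of

$$V(x)=\tfrac12(x-x_*)^{\mathsf T}H(x-x_*),\qquad x\in\mathbb R^n,\quad H=H^{\mathsf T}\succ0, \tag{1.1}$$

by successive updates along prescribed directions $d_1,\dots,d_s$. Only the step sizes are free.

Yang [1] showed that choosing these steps jointly can shorten the iteration considerably, and can even eliminate the error in one block. The exact construction in [1] takes exponential time and needs a rank-one structure. In the three-dimensional experiments it is replaced by a heuristic search, which can cost more than the iteration. We ask which of these costs are inherent in the problem.

### 1.1 Discrete-gradient method

An Itoh–Abe update with unit direction $d_i$ and step $\tau_i>0$ moves $x$ to $x+\tau_i\beta d_i$, where $V(x+\tau_i\beta d_i)-V(x)=-\tau_i\beta^2$ [2]. For (1.1), it multiplies the error by

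$$M_i(r_i)=I-\frac{1-r_i}{q_i}\,d_id_i^{\mathsf T}H,\qquad q_i=d_i^{\mathsf T}Hd_i,\qquad r_i=\frac{1-\tau_iq_i/2}{1+\tau_iq_i/2}. \tag{1.2}$$

Positive steps correspond bijectively to $r_i\in(-1,1)$, and $r_i=0$ is exact line search. For coordinate directions, (1.2) is an update of successive overrelaxation (SOR) with relaxation factor $\omega_i=1-r_i$ [3].

### 1.2 Related work

The closest work is [1], which supplies the design problem and the endpoint reduction used below. Optimal relaxation parameters are also known in structured settings, with one parameter shared by a whole block of variables. These include consistently ordered matrices [4, 5] and pairs of subspaces [6, 7]. Convergence estimates for general products are given in [8, 9]. We know of no earlier complexity result for choosing one relaxation parameter per prescribed update.

Several neighbouring problems in control are NP-hard. Examples are the real structured singular value [10], mortality of matrix products of bounded length [11], and optimal switching [12]. Those reductions use more general matrices, of growing dimension. Here every factor is a symmetric rank-one modification of the identity in energy coordinates, and the order of the factors is fixed.

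We borrow four ideas. The approximation bounds apply the classical inequalities of Harnack and Fejér to complex step sizes. The gap instances start from a sign-balancing problem, as in [13]. The two-sweep algorithm treats a continuous version of the tractable "0/1/all" constraints of [14]. The three-sweep reduction encodes arithmetic by addition and inversion, following [15], in the tradition of Mnëv's universality theorem; see [16].

### 1.3 Contributions and organization

We locate two thresholds for exact design. One lies between dimensions two and three, and the other between two and three SOR sweeps. For general blocks, we give approximation algorithms and hardness bounds of matching order. The formula that solves the planar problem also provides the gap amplification in the hardness proof.

Section 2 states the results that we use from complexity theory. Section 3 defines the design problems, and Section 4 states the main results. Section 5 revisits examples from [1]. Sections 6 and 7 discuss the scope of the results and conclude. The proofs are in Appendices A–E.

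## 2 Preliminaries on computational complexity

Inputs are rational numbers written in binary. The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to real solvability of a system of polynomial equations and inequalities with integer coefficients. It contains NP [16].

**Theorem 2.1 (Source problems)**

1. [17] *Given positive integers $a_1,\dots,a_m$, it is NP-complete to decide whether $\sum_i\pm a_i=0$ for some choice of signs.*
2. [18] *It is NP-hard to distinguish satisfiable formulas with three literals per clause from those in which every assignment violates at least $1/9$ of the clauses.*
3. [19] *It is $\exists\mathbb R$-complete to decide whether integer polynomials of degree at most two have a common zero in the closed unit ball.*

We also use that 2-SAT is solvable in polynomial time, and the ellipsoid method for convex minimisation over a box [20].

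## 3 Finite-block step-size design

### 3.1 Amplification and guaranteed decrease

An instance consists of a rational $H\succ0$ and nonzero rational directions $d_1,\dots,d_s$. The directions need not be normalised, since $M_i(r_i)$ does not depend on their lengths. In energy coordinates, put

$$u_i=H^{1/2}d_i/\sqrt{q_i},\qquad A_i(r_i)=I-(1-r_i)u_iu_i^{\mathsf T},\qquad S(r)=A_s(r_s)\cdots A_1(r_1),$$

and

$$Q(r)=\|S(r)\|_2,\qquad G(r)=I-S(r)^{\mathsf T}S(r),\qquad \Delta(r)=\lambda_{\min}(G(r))=1-Q(r)^2.$$

Thus $\Delta(r)$ is the fraction of $V$ that the block is guaranteed to remove.

**Definition 3.1 (Design problems)** For $0<\eta\le1$, a schedule $r$ is *admissible* if every $r_i$ lies in $[-\eta,\eta]\cap(-1,1)$. Let $Q^*_\eta=\inf Q(r)$ and $\Delta^*_\eta=\sup\Delta(r)$ over admissible schedules. An admissible schedule is *terminating* if $S(r)=0$. An algorithm has *ratio* $\gamma$ if it always returns a rational admissible $r$ with $\Delta^*_\eta\le\gamma\Delta(r)$.

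For $\eta<1$ this is the independent-stage design of [1]. The value $\eta=1$ allows all positive steps. In complexity statements, $\eta$ is a fixed rational number.

### 3.2 Endpoint reduction

The next lemma is the argument of [1, Appendix C].

**Lemma 3.2 (Endpoint groups)** *Suppose that the block begins with a group of mutually $H$-conjugate directions and ends with a second, disjoint group of this kind. Setting the parameters in both groups to zero does not increase $Q$.*

*If each group has $n-1$ members, then after this change $Q=|b^{\mathsf T}S_{\rm mid}\,a|$. Here $a$ and $b$ are unit vectors orthogonal to the $u_i$ of the first and last group, and $S_{\rm mid}$ is the product of the other factors.*

Indeed, the change replaces $S$ by $\Pi_+S\Pi_-$, where $\Pi_\mp$ project onto the orthogonal complements of the two groups. The second case is called *rank-one endpoint compression*. The function $b^{\mathsf T}S_{\rm mid}a$ is multi-affine, so its extrema on a box occur at vertices.

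**Table 1** Summary of the results, with $\chi=\eta^2/(1-\eta^2)$

| Setting | Polynomial time | Hardness |
|---|---|---|
| Fixed dimension | Exact optimum for $n=2$, $\eta<1$ | Termination is NP-hard for $n=3$ |
| General blocks, $\eta<1$ | Ratio $1+6\chi$ | Ratio $1+\chi/81$ is NP-hard |
| General blocks, $\eta=1$ | Ratio $2s+1$ | Ratio $s^{1-\varepsilon}$ is NP-hard |
| Cyclic SOR | Termination in two sweeps | Termination in three sweeps is $\exists\mathbb R$-complete |

## 4 Main results

### 4.1 Two and three dimensions

Let $n=2$, and let $R(\theta)$ denote rotation through $\theta$. After changing the signs of some directions, we may write

$$u_{i+1}=R(\epsilon_i\theta_i)u_i,\qquad \theta_i\in[0,\pi/2],\quad\epsilon_i\in\{-1,1\}.$$

Define $(\bar p_1,\bar w_1)=(1,0)$ and

$$\begin{pmatrix}\bar p_{i+1}\\ \bar w_{i+1}\end{pmatrix}=R(\theta_i)\begin{pmatrix}\bar p_i\\ \eta\bar w_i\end{pmatrix},\qquad 1\le i<s. \tag{4.1}$$

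**Theorem 4.1 (Explicit planar design)** *Let $n=2$, $s\ge2$ and $0<\eta<1$.*

1. *If all $\bar p_i$ are positive, then $Q^*_\eta=\bar p_s$. An optimal schedule is $r_1=r_s=0$ and $r_i=\eta\epsilon_{i-1}\epsilon_i$ for $1<i<s$.*
2. *Otherwise, let $k$ be the first index with $\bar p_{k+1}\le0$. A terminating schedule is*
$$r_i=\eta\epsilon_{i-1}\epsilon_i\quad(1<i<k),\qquad r_k=\epsilon_{k-1}\epsilon_k\frac{\bar p_k\cot\theta_k}{\bar w_k},$$
*with all other parameters zero. If $\theta_k=\pi/2$, take $r_k=0$.*

*For rational data, this schedule is computed with $O(s)$ rational operations on numbers of polynomial length.*

The rule overrelaxes fully where the direction sequence reverses its sense of rotation, and underrelaxes fully where it keeps it. Unless $\mathrm P=\mathrm{NP}$, no efficient rule replaces the higher-dimensional enumeration of [1, Theorem 4.4].

**Theorem 4.2 (Hardness in three dimensions)** *Fix $0<\eta\le1$. It is NP-hard to distinguish instances with a terminating schedule from instances with $Q^*_\eta>0$. This holds even for $H=I_3$ and under rank-one endpoint compression.*

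Both proofs are given in Appendix A.

### 4.2 Approximate design in arbitrary dimension

For $\eta<1$, define the affine matrix function

$$\overline G(r)=\frac1{1-\eta^2}\Big((1+\eta^2)G(0)+\sum_{i=1}^sr_i\,\partial_iG(0)\Big).$$

**Theorem 4.3 (Approximation bounds)** *For every instance, $\Delta^*_1\le(2s+1)\Delta(0)$. If $\eta<1$, then every admissible $r$ satisfies*

$$G(r)\preceq\frac{1+\eta}{1-\eta}\,G(0),\qquad G(r)\preceq\overline G(r)\preceq\Big(\frac{1+\eta^2}{1-\eta^2}\Big)^2G(r). \tag{4.2}$$

*Consequently, for fixed $\eta<1$ the ratio $1+6\chi$ is attainable in polynomial time, where $\chi=\eta^2/(1-\eta^2)$.*

The proof is given in Appendix B. The constants in (4.2) do not depend on $n$, $s$ or $H$. The algorithm uses exact line search when $\eta\ge1/2$. Otherwise it maximises $\lambda_{\min}(\overline G(r))$, which is one semidefinite program.

**Theorem 4.4 (Hardness of approximation)** *Let the dimension and the directions be part of the input. The following hold even under rank-one endpoint compression.*

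1. *For fixed $0<\eta<1$, attaining the ratio $1+\chi/81$ is NP-hard.*
2. *For $\eta=1$ and fixed $0<\varepsilon<1$, it is NP-hard to distinguish instances with a terminating schedule from instances with $\Delta^*_1<s^{-1+\varepsilon}$.*

The proof is given in Appendix C. Unless $\mathrm P=\mathrm{NP}$, the best ratio for $\eta<1$ is therefore $1+\Theta(\chi)$, with absolute constants. For $\eta=1$, the exponent of $s$ attained by exact line search cannot be improved.

### 4.3 Two and three SOR sweeps

A block of $k$ *sweeps* has the coordinate directions $e_1,\dots,e_n$, repeated $k$ times, with $kn$ independent parameters. The input is $H$ alone. A terminating schedule solves every system with matrix $H$ exactly, from every initial point.

**Theorem 4.5 (Two sweeps)** *Fix $0<\eta\le1$. The existence of a terminating two-sweep schedule is decidable in polynomial time. If one exists, then one can be found in polynomial time whose entries each have degree at most two over $\mathbb Q$.*

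The proof is given in Appendix D. Call $H$ *red–black* if it is a $2\times2$ block matrix whose diagonal blocks are diagonal. Its Jacobi matrix is $I-\operatorname{diag}(H)^{-1}H$.

**Theorem 4.6 (Universality of three sweeps)** *Fix $0<\eta\le1$ and $\varepsilon>0$. Let $Z\subset\mathbb R^\ell$ be a bounded set defined by polynomial equations with integer coefficients. There is a rational red–black $H\succ0$, with Jacobi spectral radius at most $\varepsilon$, whose terminating three-sweep schedules are mapped onto $Z$ by a rational map defined over $\mathbb Q$.*

*Deciding whether a terminating three-sweep schedule exists is $\exists\mathbb R$-complete, even for such matrices.*

The proof is given in Appendix E.

**Corollary 4.7 (Algebraic step sizes)** *Let $\vartheta$ be a real algebraic number. Some matrix as in Theorem 4.6 has terminating three-sweep schedules, and the entries of each of them generate a field containing $\vartheta$.*

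To see this, let $f$ be the integer minimal polynomial of $\vartheta$, and let $[a,b]$ be a rational interval containing $\vartheta$ and no other root. Take $Z=\{(x,y):f(x)=0,\ y^2=(x-a)(b-x)\}$. In particular, optimal three-sweep steps cannot in general be expressed by radicals.

## 5 Examples

The planar examples of [1] alternate between two coordinate directions whose energy angle has cosine $\rho$. Hence $\epsilon_{i-1}\epsilon_i=-1$ at every interior stage.

For $\rho=1/2$, $s=3$ and $\eta\ge1/3$, Theorem 4.1 gives $r=(0,-1/3,0)$, as in [1, Example 4.3]. For $\rho=0.98$, $s=9$ and $\eta=0.9$, eight applications of (4.1) give $Q^*_\eta\approx0.1919$. This is the value obtained from 128 vertices in [1, Section 5.6].

The benchmark Q2 has $\rho=0.95$ and $\eta=0.9$. Here

$$(\bar p_2,\dots,\bar p_7)\approx(0.950,\ 0.815,\ 0.616,\ 0.378,\ 0.128,\ -0.109).$$

Thus the seven-stage schedule $(0,-0.9,-0.9,-0.9,-0.9,r_6,0)$ terminates, with $r_6\approx-0.4749$, and no admissible six-stage schedule does. The certificate in [1, Appendix F] uses nine stages.

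## 6 Discussion

### 6.1 Sensitivity to the steps

The method behind Theorem 4.3 also compares two arbitrary schedules. Write $G[\tau]$ for $G$ as a function of the step sizes.

**Proposition 6.1 (Harnack inequality for step sizes)** *Let $\tau,\tau'\in(0,\infty)^s$ and $k>1$. If $k^{-1}\le\tau_i/\tau_i'\le k$ for all $i$, then $G[\tau]\preceq k\,G[\tau']$.*

The proof is given in Appendix B. Consider a search for a common scale of the steps on a logarithmic grid of spacing $\delta$ that contains both endpoints. With exact evaluations, it loses at most a factor $e^{\delta/2}$ in $\Delta$, for any number of stages. The additive estimate for $Q$ in [1, Proposition 6.1] grows linearly with $s$.

### 6.2 Scope of the hardness results

Theorems 4.2 and 4.6 concern exact termination. Their negative instances can have very small optimal amplification, so these theorems do not exclude good additive approximations. Theorem 4.4 gives large gaps, but it uses growing dimension and directions that are not cyclic coordinate sweeps.

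## 7 Conclusions and perspectives

Exponential enumeration is unnecessary for planar step-size design, while exact design is NP-hard in three dimensions. For general blocks, exact line search and one semidefinite program attain the best possible order of approximation unless $\mathrm P=\mathrm{NP}$. For SOR, a third sweep changes exact termination from a polynomial-time problem into one as hard as real polynomial feasibility.

We have not determined the complexity of minimising a nonzero two-sweep amplification, or of termination in a fixed number $k\ge4$ of sweeps. The sharp constant in the approximation ratio also remains open.

## Appendix A Two and three dimensions

*Proof of Theorem 4.1.* **Step 1: a moving frame.** Put $v_i=R(\pi/2)u_i$. In the frame $(v_i,R(\pi/2)v_i)$, the factor $A_i$ is $\operatorname{diag}(1,r_i)$. Passing from frame $i$ to frame $i+1$ multiplies coordinates by $R(-\epsilon_i\theta_i)$.

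For $i\ge2$, write the coordinates of $A_{i-1}\cdots A_1v_1$ in frame $i$ as $(p_i,-\epsilon_{i-1}w_i)$. Put $(p_1,w_1)=(1,0)$, $\epsilon_0=1$ and $\rho_i=\epsilon_{i-1}\epsilon_ir_i$. Then

$$\begin{pmatrix}p_{i+1}\\ w_{i+1}\end{pmatrix}=R(\theta_i)\begin{pmatrix}p_i\\ \rho_iw_i\end{pmatrix},\qquad|\rho_i|\le\eta. \tag{A1}$$

We have $Q(r)\ge|v_s^{\mathsf T}S(r)v_1|=|p_s|$, with equality if $r_1=r_s=0$.

**Step 2: comparison.** Suppose that all $\bar p_i$ are positive. We prove by induction that

$$p_i\ge\bar p_i,\qquad |w_i|/p_i\le\bar w_i/\bar p_i.$$

This is clear for $i=1$. Assume it for $i$, and put $t=\rho_iw_i/p_i$ and $\bar t=\eta\bar w_i/\bar p_i$. Then $|t|\le\bar t$, and $\cos\theta_i-\bar t\sin\theta_i=\bar p_{i+1}/\bar p_i>0$. Hence

$$p_{i+1}=p_i(\cos\theta_i-t\sin\theta_i)\ge\bar p_{i+1},$$

$$\frac{|w_{i+1}|}{p_{i+1}}=\frac{|\sin\theta_i+t\cos\theta_i|}{\cos\theta_i-t\sin\theta_i}\le\frac{\sin\theta_i+\bar t\cos\theta_i}{\cos\theta_i-\bar t\sin\theta_i}=\frac{\bar w_{i+1}}{\bar p_{i+1}}.$$

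Thus $Q(r)\ge\bar p_s$, and the stated schedule gives equality.

**Step 3: termination.** In case 2, the schedule gives $(p_k,w_k)=(\bar p_k,\bar w_k)$. If $\theta_k<\pi/2$, then $0<\bar p_k\cos\theta_k\le\eta\bar w_k\sin\theta_k$, so $k\ge2$ and $r_k$ is admissible. For either definition of $r_k$, (A1) gives $p_{k+1}=0$. Since $r_1=r_{k+1}=0$, the first $k+1$ factors have product zero.

**Step 4: arithmetic.** We have

$$\sqrt{q_iq_{i+1}}\cos\theta_i=d_i^{\mathsf T}Hd_{i+1},\qquad \sqrt{q_iq_{i+1}}\,\epsilon_i\sin\theta_i=\sqrt{\det H}\,\det(d_i,d_{i+1}).$$

Multiplying the $i$th map in (4.1) by $\sqrt{q_iq_{i+1}}$ changes neither the signs nor the ratios that define the schedule. The resulting linear recursion has rational coefficients in the variables $\bar p_i$ and $\bar w_i/\sqrt{\det H}$. The square root also cancels in $r_k$. □

*Proof of Theorem 4.2.* Take an instance of Theorem 2.1(1) with $m\ge2$. Put $A=\sum_ia_i$ and $N=2A^2$, and define

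$$\theta_i=2\arctan(a_i/N)\quad(1\le i\le m),\qquad\theta_0=2\arctan(1/(2N)).$$

These angles have rational sines and cosines. They satisfy

$$\sum_{i=1}^m\Big|\theta_i-\frac{2a_i}N\Big|\le\frac{2A^3}{3N^3}\le\frac1{6N}<\theta_0<\frac1N,\qquad\sum_{i=1}^m\theta_i\le1.$$

Let $\psi$ be the minimum of $|\sum_{i=1}^m\pm\theta_i|$ over all signs. Then $\psi<\theta_0$ for a positive instance, and $\theta_0<\psi\le1$ for a negative one.

Let $H=I_3$, and let $O_i$ rotate the $(e_1,e_2)$-plane through $\theta_1+\dots+\theta_i$. The middle directions are the pairs $O_ie_1,O_ie_2$ for $i=1,\dots,m-1$. The endpoint groups are rational orthogonal bases of $a^\perp$ and $b^\perp$, where

$$a=e_1+\zeta e_3,\qquad b=O_me_1+e_3,\qquad\zeta=\eta^{m-1}\cos\theta_0.$$

After the reduction of Lemma 3.2, $Q$ is a fixed positive multiple of $|g|$, where

$$g=\zeta+e_1^{\mathsf T}R(-\theta_m)D_{m-1}R(-\theta_{m-1})\cdots D_1R(-\theta_1)e_1.$$

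Here $D_i$ is the diagonal matrix of the two parameters of pair $i$.

At a vertex of the closed parameter box, $D_i/\eta$ is $\pm I$ or $\pm F$, with $F=\operatorname{diag}(1,-1)$. Since $FR(\theta)=R(-\theta)F$ and $Fe_1=e_1$, the vertex values of $g$ are

$$\zeta\pm\eta^{m-1}\cos(\theta_m\pm\theta_{m-1}\pm\dots\pm\theta_1),$$

and all choices of signs occur. Therefore $\max g>0$ and $\min g=\eta^{m-1}(\cos\theta_0-\cos\psi)$.

For a negative instance the minimum is positive, so $Q^*_\eta>0$. For a positive instance, $g$ takes both signs in the open box and hence vanishes there. □

## Appendix B Approximation bounds

Extend $G(r)=I-S(r)^{\mathsf T}S(r)$ to complex $r$ as a polynomial, without conjugation. If $|r_i|\le1$, then $A_i(r_i)$ is normal with eigenvalues in $\{1,r_i\}$, so it is a contraction on $\mathbb C^n$. For real $z$ it follows that $|(Sz)^{\mathsf T}Sz|\le\|z\|^2$. Hence

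$$\operatorname{Re}\,z^{\mathsf T}G(r)z\ge0\qquad\text{whenever }\max_i|r_i|\le1. \tag{B1}$$

*Proof of Theorem 4.3.* Fix a real vector $z$ and an admissible $r$. The polynomial $h(\lambda)=z^{\mathsf T}G(\lambda r/\eta)z$ has real coefficients and degree at most $2s$. By (B1), $f(t)=\operatorname{Re}h(e^{\mathrm it})$ is nonnegative.

**Step 1: unrestricted steps.** Let $\eta=1$. The average of $\operatorname{Re}h$ over the $(2s+1)$th roots of unity is $h(0)$. Every term is nonnegative, so $h(1)\le(2s+1)h(0)$. Thus $G(r)\preceq(2s+1)G(0)$.

**Step 2: bounded steps.** Let $\eta<1$, and put

$$P(t)=\frac{1-\eta^2}{1+\eta^2-2\eta\cos t},\qquad L(t)=\frac{1+\eta^2+2\eta\cos t}{1-\eta^2}.$$

Write $\langle\cdot\rangle$ for the mean over $[0,2\pi]$. Poisson's formula gives $z^{\mathsf T}G(r)z=h(\eta)=\langle Pf\rangle$. Also $h(0)=\langle f\rangle$ and $h'(0)=\langle2f\cos t\rangle$, so $z^{\mathsf T}\overline G(r)z=\langle Lf\rangle$. Now (4.2) follows from $f\ge0$ and

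$$P\le\frac{1+\eta}{1-\eta},\qquad1\le\frac LP=\frac{(1+\eta^2)^2-4\eta^2\cos^2t}{(1-\eta^2)^2}\le\Big(\frac{1+\eta^2}{1-\eta^2}\Big)^2.$$

**Step 3: the algorithm.** For $\eta\ge1/2$, the schedule $r=0$ has ratio

$$\frac{1+\eta}{1-\eta}=1+\frac{2(1+\eta)}\eta\chi\le1+6\chi.$$

For $\eta<1/2$, maximise the concave function $\lambda_{\min}(\overline G(r))$ over the box. By (4.2), a maximiser has ratio at most $1+4\chi/(1-\eta^2)<1+16\chi/3$. A fixed relative accuracy therefore suffices.

If $\Delta(0)=0$, then $\Delta^*_\eta=0$ and any schedule will do. Otherwise the maximum is at least $\Delta(0)\ge\det G(0)$, a positive rational number of polynomial length. The affine function $H^{1/2}\overline G(r)H^{1/2}$ has rational coefficients computable in polynomial time. The ellipsoid method thus reaches the required accuracy in polynomial time. □

*Proof of Proposition 6.1.* Write $\tau_i=k^{t_i}\tau_i'$ with $|t_i|\le1$. For $|\lambda|<1$, the numbers

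$$\tau_i(\lambda)=\tau_i'\Big(\frac{1+\lambda}{1-\lambda}\Big)^{t_i}$$

have positive real part. The corresponding $r_i$ in (1.2) therefore lie in the unit disc. By (B1), $\operatorname{Re}z^{\mathsf T}G[\tau(\lambda)]z$ is a nonnegative harmonic function. Harnack's inequality at $\lambda=(k-1)/(k+1)$ gives the claim. □

## Appendix C Hardness of approximation

We build a sub-block that acts like one planar stage, but whose parameter range is hard to compute. We then connect many copies in series.

*Proof of Theorem 4.4.* **Step 1: a quadratic form.** Take a formula with $M$ clauses from Theorem 2.1(2). Use sign variables for its Boolean variables, one further sign $t$, and two private signs $y,y'$ for each clause. A literal is read as true when it equals $t$. To a clause with literals $\ell_1,\ell_2,\ell_3$ assign the linear form

$$\ell_1+\ell_2+\ell_3+y+y'-t.$$

If the clause is satisfied, the private signs can make this form zero. Otherwise its absolute value is at least two.

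Let $C\in\mathbb Z^{M\times m}$ be the matrix of these forms. Let $D$ be diagonal, with $D_{jj}$ the fraction of the $6M$ terms that involve variable $j$. Put $K=D-C^{\mathsf T}C/(36M)$. Then $\operatorname{tr}D=1$, and Cauchy–Schwarz gives $0\preceq K\preceq D$. The number

$$\nu=\max_{x\in\{-1,1\}^m}x^{\mathsf T}Kx$$

equals $1$ for a satisfiable formula, and is at most $\nu_0=80/81$ for a negative instance. Since $K\succeq0$, the values of $x'^{\mathsf T}Kx$ for $x,x'\in[-\eta,\eta]^m$ form the interval $[-\eta^2\nu,\eta^2\nu]$.

**Step 2: the sub-block.** The matrix $\left(\begin{smallmatrix}D&K\\K&D\end{smallmatrix}\right)$ is positive semidefinite. It is thus the Gram matrix of vectors $f_1,\dots,f_m,f'_1,\dots,f'_m$ spanning a Euclidean space $W$. Each of the two families is orthogonal, and $a=\sum_jf_j$ and $b=\sum_jf'_j$ are unit vectors.

Let $B(x,x')$ be the product of the stages along these $2m$ vectors, in order, with parameters $x,x'$. The first $m$ stages send $a$ to $\sum_jx_jf_j$. The product of the last $m$ is symmetric and sends $b$ to $\sum_jx'_jf'_j$. Hence

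$$b^{\mathsf T}B(x,x')a=x'^{\mathsf T}Kx. \tag{C1}$$

**Step 3: the chain.** Fix $N\ge2$ and an angle $\theta\in(0,\pi/2)$ with rational sine and cosine. Work in the orthogonal sum of $\mathbb R^2$ and copies $W^0_2,\dots,W^0_N$ of $W\cap a^\perp$. Let $(v_1,b_1)$ be the standard basis of $\mathbb R^2$. For $i=1,\dots,N$, define

$$v_{i+1}=v_i\cos\theta-b_i\sin\theta,\qquad a_{i+1}=v_i\sin\theta+b_i\cos\theta.$$

If $i<N$, identify $W$ isometrically with $W_{i+1}=\mathbb Ra_{i+1}\oplus W^0_{i+1}$ by sending $a$ to $a_{i+1}$. Let $b_{i+1}$ be the image of $b$. Inductively, $v_i$ and $b_i$ are orthonormal and orthogonal to $W^0_j$ for $j>i$. In particular, $v_{i+1}\perp W_{i+1}$.

The full block consists of an orthogonal basis of $v_1^\perp$, then the sub-blocks in $W_2,\dots,W_N$, and finally an orthogonal basis of $v_{N+1}^\perp$. It has $s\le6mN$ stages.

To obtain rational data, choose a basis of $W\cap a^\perp$ made of rational combinations of the $f_j,f'_j$. Let $H$ be the Gram matrix of the resulting basis of the whole space. The recursion and unnormalised Gram–Schmidt give rational directions in time polynomial in $N$, the formula, and the lengths of $\sin\theta$ and $\cos\theta$.

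Set the endpoint parameters to zero, as Lemma 3.2 allows. Put $z_1=v_1$, and let $z_i$ be its image after the sub-block in $W_i$. Define $p_{i+1}=v_{i+1}^{\mathsf T}z_i$ and $w_{i+1}=a_{i+1}^{\mathsf T}z_i$.

For $2\le i\le N$ we have $z_{i-1}\perp W^0_i$, so the projection of $z_{i-1}$ onto $W_i$ is $w_ia_i$. Therefore $v_i^{\mathsf T}z_i=p_i$ and $b_i^{\mathsf T}z_i=\rho_iw_i$, where $\rho_i$ is the value (C1) of that sub-block. Thus $(p_i,w_i)$ obeys (A1) with all angles equal to $\theta$, and $Q=|p_{N+1}|$.

Let $\Gamma(\beta)$ be the optimal guaranteed decrease of the planar block with $N$ angles $\theta$ and parameter bound $\beta$. We have shown that

$$\Delta^*_\eta=\Gamma(\eta^2\nu).$$

**Step 4: the case $\eta<1$.** For fixed $N$ and $\beta<1$, expanding (4.1) as $\theta\to0$ gives

$$\bar w_i=\theta\sum_{j<i}\beta^{i-1-j}+O(\theta^3),\qquad\Gamma(\beta)=1-\bar p_{N+1}^2=\theta^2\sum_{i,j=1}^N\beta^{|i-j|}+O(\theta^4).$$

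The double sum is asymptotic to $N(1+\beta)/(1-\beta)$ as $N\to\infty$. Letting first $\theta\to0$ and then $N\to\infty$, we obtain

$$\frac{\Gamma(\eta^2)}{\Gamma(\nu_0\eta^2)}\longrightarrow\frac{1+\eta^2}{1-\eta^2}\cdot\frac{1-\nu_0\eta^2}{1+\nu_0\eta^2}=1+\frac{2(1-\nu_0)\chi}{1+\nu_0\eta^2}>1+\frac\chi{81}.$$

Fix $N$ and $\theta$, depending only on $\eta$, for which the quotient exceeds $1+\chi/81$. An algorithm with that ratio would separate the two kinds of formula, because $\Delta(r)$ can be compared with a rational threshold in polynomial time.

**Step 5: the case $\eta=1$.** Take $\theta=2\arctan(1/N)$, so that $\pi/2<N\theta<2$.

For a satisfiable formula, admissible parameters can give all $\rho_i$ any common value $\rho\in[0,1)$. By (A1), $p_{N+1}$ equals $\cos^N\theta>0$ at $\rho=0$, and tends to $\cos N\theta<0$ as $\rho\to1$. A terminating schedule therefore exists.

For a negative instance, apply the first inequality of (4.2) to the planar block:

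$$\Delta^*_1\le\Gamma(\nu_0)\le161\,(1-\cos^{2N}\theta)\le161N\theta^2\le644/N.$$

Choose the least $N$ with $N^\varepsilon>3864\,m$, which is polynomial in $m$. Since $s\le6mN$, we get $\Delta^*_1<s^{-1+\varepsilon}$. □

## Appendix D Two sweeps

*Proof of Theorem 4.5.* **Step 1: equations in two variables.** Write $H=D+L+L^{\mathsf T}$, with $D$ diagonal and $L$ strictly lower triangular. For a sweep with $\Omega=\operatorname{diag}(1-r_j)$, put $T=D\Omega^{-1}+L$. The error matrix of the sweep is

$$I-T^{-1}H=T^{-1}(T-H)=H^{-1}(T-H)T^{-1}H.$$

Use the last expression for the first sweep and the middle expression for the second. Their product vanishes if and only if

$$(Y-L^{\mathsf T})H^{-1}(X-L^{\mathsf T})=0. \tag{D1}$$

Here $X=\operatorname{diag}(x_j)$ and $Y=\operatorname{diag}(y_i)$ are the matrices $D(\Omega^{-1}-I)$ of the first and second sweep. Each variable has the form $H_{jj}r/(1-r)$, and ranges over an interval with rational or infinite endpoints.

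Entry $(i,j)$ of (D1) reads $ay_ix_j+by_i+cx_j+d=0$, with rational coefficients. If $ad\ne bc$, it says that $y_i$ is the image of $x_j$ under an invertible Möbius map. Call such an equation a *link*.

If $ad=bc$, the left side is a product of a rational affine function of $y_i$ and one of $x_j$. The equation is then vacuous, or it is a disjunction of at most two conditions of the form "a variable equals a given rational number". Call this a *clause*.

**Step 2: the links.** Consider the graph whose vertices are the variables and whose edges are the links. In each component $C$, choose a spanning tree and a root variable $t_C$. Every variable in $C$ is a Möbius function of $t_C$, with coefficients of polynomial length.

Each remaining link is an identity or a nontrivial equation of degree at most two in $t_C$. The interval constraints, with the poles excluded, restrict $t_C$ to a finite union of intervals with rational or infinite endpoints. The feasible set $J_C$ for $t_C$ is therefore such a union, or a set of at most two numbers of degree at most two. It is computable in polynomial time. If some $J_C$ is empty, there is no solution.

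**Step 3: the clauses.** Each condition in a clause is either impossible or equivalent to $t_C=c$ for a rational $c\in J_C$. Introduce one Boolean variable for each distinct statement of this kind. Impose the clauses, and forbid any two different statements about the same component from both being true. This is a 2-SAT instance.

An admissible solution of (D1) gives a satisfying assignment. Conversely, given a satisfying assignment, set $t_C=c$ when the corresponding Boolean variable is true. In the other components choose any element of $J_C$, taking a rational one when $J_C$ is a union of intervals. All links and clauses then hold, and each parameter has degree at most two. □

## Appendix E Three sweeps

We first encode $Z$ by a network of linear relations and inversions. We then construct a matrix for which termination forces two of the four inner half-sweeps to be Gauss–Seidel steps. The other two must solve the network.

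### E.1 Networks

A *network* is a simple bipartite graph with red and black vertices and edge set $E$. Each edge has a label $k_e\in\{1,2,4\}$. Each vertex is a *copy vertex* or a *balance vertex*. A balance vertex has four edges, divided into two pairs.

For rational $0<\sigma<1/6$, put $\sigma_e=k_e\sigma$. A *solution* places a positive value $y_e$ at the red end of each edge and a positive value $x_e$ at its black end, so that

$$x_ey_e=(1-\sigma_e^2)^{-1}.$$

At a copy vertex, all values must agree. At a balance vertex, the two pairs must have equal sums.

**Lemma E.1 (Encoding)** *Let $Z\subset[-c,c]^\ell$, with $c\ge1$, be defined by integer polynomial equations. There are a network and an integer $L$, independent of $\sigma$, with the following properties.*

1. *A rational map of the $y_e$, with rational coefficients depending on $\sigma$, sends every solution into $Z$.*
2. *If $2^Lc\sigma^2$ is below an absolute constant, every point of $Z$ is the image of a solution whose values are all $1+O(2^Lc\sigma^2)$.*
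3. *In each colour, some copy vertex has edges with all three labels.*

*For quadratic equations, the network is constructed in polynomial time and $L$ is polynomially bounded.*

*Proof.* Let $z_1,z_2,\dots$ be values at red copy vertices. Define $\mu$ by $1+\mu=(1-\sigma^2)/(1-4\sigma^2)$. We can impose the relations

$$z_1+z_2=z_3+z_4,\qquad\frac1{z_1}+\frac1{z_2}=\frac1{z_3}+\frac1{z_4},\qquad z_1=(1+\mu)z_2.$$

For the first, join the four vertices to a new red balance vertex by paths of length two. For the second, join them to a new black balance vertex by paths of length three. All these edges have label $1$. For the third, join the two vertices by a path with labels $2,1$. Interior vertices of paths are new copy vertices, so arguments may be repeated in the first two relations without creating multiple edges.

Choose a reference vertex with value $z_*$, and let a vertex with value $z_*(1+\xi)$ represent the number $\xi$. The first relation, with $z_4=z_*$, expresses $\xi_1+\xi_2=\xi_3$. It therefore also expresses subtraction, halving and equality to zero. The second gives squaring, because

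$$\frac1{1+\xi}+\frac1{1-\xi}=\frac2{1-\xi^2}.$$

Products follow from $2\xi\xi'=(\xi+\xi')^2-\xi^2-\xi'^2$. The third relation supplies the constant $\xi_0=\mu$.

Homogenise the equations of $Z$ to positive degree using $\xi_0$. Compute them from $\xi_0,\dots,\xi_\ell$ with $L$ additions, subtractions, halvings and squarings, and require the outputs to vanish. Every solution then has $(\xi_1,\dots,\xi_\ell)/\mu\in Z$.

Conversely, a point of $Z$ and the choice $z_*=1$ determine all values. If $2^Lc\mu\le1/2$, every represented number has modulus at most $2^Lc\mu$. Since $\mu=O(\sigma^2)$, this proves property 2.

For property 3, add two separate stars of copy vertices with edge labels $1,2,4$, one centred in each colour. Their centres can take the value $1$. □

### E.2 The matrix

On $\mathbb R^E\oplus\mathbb R^2\oplus\mathbb R^2$, define

$$\Sigma=\operatorname{diag}\big((\sigma_e)_{e\in E};\,3\sigma,6\sigma;\,3\sigma,6\sigma\big),\qquad K=(I-\Sigma^2)^{-1}.$$

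Let $\mathcal F_1$ and $\mathcal F_2$ be copies, in the two auxiliary planes, of the eight vectors $(\pm1,\pm2)$ and $(\pm4,\pm1)$. Give these two orbits the weights $\pi_f=5/24$ and $\pi_f=1/24$ per vector. In each plane,

$$\sum\pi_f=1,\qquad\sum\pi_ff=0,\qquad\sum\pi_fff^{\mathsf T}=\tfrac72I.$$

Each $f\in\mathcal F_j$ has a partner $g\in\mathcal F_j$ with

$$f^{\mathsf T}\Sigma g=0,\qquad f^{\mathsf T}\Sigma Kg\ne0. \tag{E1}$$

For instance, $(1,2)$ and $(4,-1)$ are partners.

We next form red *cells*, which are subsets of $E$. A red copy vertex contributes its edge set, with mass $1$. A red balance vertex contributes the four sets containing one edge from each pair, each with mass $1/2$.

For a cell $T$, take $|T|$ columns of a Sylvester–Hadamard matrix of order less than $2|T|$. The rows are sign vectors on $T$, and their outer products average to the identity on $\mathbb R^T$. Extend them by zero, and divide the mass of $T$ equally among them. Together the cells give an indexed family of vectors $w$ with masses $m_w$, such that $\sum_wm_www^{\mathsf T}$ is the identity on $\mathbb R^E$. Put $m=\sum_wm_w$.

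The *red vectors* $a_i$ and their weights $\lambda_i$ are as follows.

| Type | Vector | Range | Weight |
|---|---|---|---|
| I | $w+\theta f$ | all $w$, and $f\in\mathcal F_1\cup\mathcal F_2$ | $m_w\pi_f/2$ |
| II | $\theta(f+f')$ | $f\in\mathcal F_1$, $f'\in\mathcal F_2$ | $\pi_f\pi_{f'}$ |
| III | $\theta f$ | $f\in\mathcal F_1\cup\mathcal F_2$ | $t\pi_f$ |

Choose positive rationals $\theta$ and $t\ge1+m/2$ with $\tfrac72\theta^2(m/2+1+t)=1$. Then $\sum_i\lambda_ia_ia_i^{\mathsf T}=I$. Construct *black vectors* $b_j$ with weights $\lambda'_j$ from the black vertices in the same way.

Let $U$ and $V$ have rows $\sqrt{\lambda_i}\,a_i^{\mathsf T}$ and $\sqrt{\lambda_j'}\,b_j^{\mathsf T}$. Both have orthonormal columns. Set

$$B=U\Sigma V^{\mathsf T},\qquad H_0=\begin{pmatrix}I&-B\\-B^{\mathsf T}&I\end{pmatrix}.$$

The Jacobi spectral radius is $\|B\|_2=6\sigma<1$, so $H_0\succ0$. Multiplying each row and column by the square root of its weight gives a rational matrix $H$. This diagonal scaling changes neither the Jacobi spectrum nor the terminating schedules, so we work with $H_0$.

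### E.3 The termination equation

Three sweeps consist of six half-sweeps, alternately red and black. Let $\Omega_1,\dots,\Omega_6$ be their positive diagonal matrices of relaxation factors. By Lemma 3.2, a terminating schedule remains terminating when $\Omega_1$ and $\Omega_6$ are replaced by $I$. Make this replacement, and write

$$\Omega_2=\operatorname{diag}(\gamma_j)^{-1},\qquad\Omega_3=Y,\qquad\Omega_4=X,\qquad\Omega_5=\operatorname{diag}(\alpha_i)^{-1}.$$

After the first half-sweep the error is $(Bz,z)$, with $z$ arbitrary. Let $h_k$ be the increment made by half-sweep $k$. That half-sweep leaves the residual $(\Omega_k^{-1}-I)h_k$ in its own colour. Therefore

$$h_2=-\Omega_2(I-B^{\mathsf T}B)z,\qquad h_3=YBh_2,$$

$$h_4=X\big((\Omega_2^{-1}-I)h_2+B^{\mathsf T}h_3\big),\qquad h_5=\Omega_5\big((I-Y)Bh_2+Bh_4\big).$$

The last half-sweep sets the black error to $B^{\mathsf T}$ times the red error. Termination thus means $Bz+h_3+h_5=0$ for all $z$. Express this in terms of $h_2$, which is also arbitrary, and multiply by $\Omega_5^{-1}$. The condition becomes

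$$\Omega_5^{-1}B(I-B^{\mathsf T}B)^{-1}\Omega_2^{-1}=B+(\Omega_5^{-1}-I)YB+BX(\Omega_2^{-1}-I)+BXB^{\mathsf T}YB.$$

Put

$$\beta_i=1+(\alpha_i-1)Y_{ii},\qquad\delta_j=(\gamma_j-1)X_{jj},\qquad\widehat X=V^{\mathsf T}XV,\qquad\widehat Y=U^{\mathsf T}YU.$$

The matrices $\widehat X$ and $\widehat Y$ are positive definite. Since $B(I-B^{\mathsf T}B)^{-1}=U\Sigma KV^{\mathsf T}$, termination is equivalent to

$$\alpha_i\gamma_j\,a_i^{\mathsf T}\Sigma Kb_j-(\beta_i+\delta_j)\,a_i^{\mathsf T}\Sigma b_j=a_i^{\mathsf T}\Sigma\widehat X\Sigma\widehat Y\Sigma b_j\qquad\text{for all }i,j. \tag{E2}$$

### E.4 From schedules to network solutions

**Lemma E.2 (Rigidity)** *If (E2) holds, then $\Omega_2=I$ and $\Omega_5=I$. Moreover, $x_e=\widehat X_{ee}$ and $y_e=\widehat Y_{ee}$, for $e\in E$, solve the network.*

*Proof.* **Step 1: the vertex conditions.** We have $\widehat Y_{ee}=\sum_{T\ni e}c_T$, where $c_T$ is the sum of $\lambda_iY_{ii}$ over the type I vectors from the cell $T$. These values agree at each red copy vertex. At a red balance vertex, each pair sums to the total of the four $c_T$. The black vertex conditions hold for $\widehat X$ for the same reason.

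**Step 2: the coefficients are constant.** For any linear relation $\sum_ic_ia_i=0$, equation (E2) gives

$$\gamma_j\sum_ic_i\alpha_i\,a_i^{\mathsf T}\Sigma Kb_j=\sum_ic_i\beta_i\,a_i^{\mathsf T}\Sigma b_j\qquad\text{for all }j. \tag{E3}$$

For $f\in\mathcal F_1$ and $f'\in\mathcal F_2$, use the relations

$$\theta(f+f')-\theta f-\theta f'=0,\qquad(w+\theta f)-(w+\theta f')-\theta f+\theta f'=0. \tag{E4}$$

Let $b_j$ be the black type III vector belonging to a partner of $f$. Every term on the right of (E3) vanishes. By (E1) and $\gamma_j>0$, the value of $\alpha$ at $\theta(f+f')$ and at $w+\theta f$ equals its value at $\theta f$. The same holds with $f$ and $f'$ interchanged. Hence all $\alpha_i$ have a common value $\alpha$.

The left side of (E3) now vanishes for every $j$. The $b_j$ span the space, so $\sum_ic_i\beta_ia_i=0$. Each relation in (E4) is, up to scale, the only linear relation among its vectors. Thus $\beta_i$ is constant on each of these sets of vectors, and so has a common value $\beta$.

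Exchanging the colours shows that $\gamma_j=\gamma$ and $\delta_j=\delta$ are constant. Equation (E2) becomes

$$\widehat X\Sigma\widehat Y\Sigma=\alpha\gamma K-(\beta+\delta)I. \tag{E5}$$

**Step 3: $\alpha=\gamma=1$.** Suppose that $\alpha\ne1$. Constancy of $\beta_i$ forces $Y=yI$ for some $y>0$, so $\widehat Y=yI$. Take a black copy vertex with all three labels. By Step 1, $\widehat X_{ee}$ has a common value $x>0$ on its edges. The diagonal entries of (E5) show that the quadratic polynomial

$$xy\,\zeta(1-\zeta)+(\beta+\delta)(1-\zeta)-\alpha\gamma$$

vanishes at $\zeta=\sigma^2$, $4\sigma^2$ and $16\sigma^2$. This is impossible. Hence $\alpha=\beta=1$. The same argument at a red copy vertex gives $\gamma=1$ and $\delta=0$.

**Step 4: inversion.** Now $\widehat X(\Sigma\widehat Y\Sigma)=K-I=\Sigma^2K$. Two symmetric matrices with symmetric product commute with each other and with that product. Thus $\Sigma\widehat Y\Sigma$, and hence $\widehat Y$, commutes with $K$. Since $\Sigma$ is a function of $K$, it also commutes with $\widehat Y$. It follows that $\widehat X\widehat Y=K$.

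The eigenvalues of $\Sigma$ on $\mathbb R^E$ differ from those on the auxiliary planes. Therefore $\widehat Y$ and $\widehat X$ preserve $\mathbb R^E$. By construction, the restriction of $\widehat Y$ is block diagonal with respect to the red vertices. So is the restriction of $\widehat X=K\widehat Y^{-1}$.

The restriction of $\widehat X$ is also block diagonal with respect to the black vertices. No two edges share both endpoints, so it is diagonal. Hence $x_ey_e=K_{ee}=(1-\sigma_e^2)^{-1}$. □

### E.5 Completion of the proof

*Proof of Theorem 4.6.* By Lemmas E.1 and E.2, every terminating schedule gives a point of $Z$. The map is rational over $\mathbb Q$, because each $\widehat Y_{ee}$ is a rational linear combination of the entries of $\Omega_3$.

Conversely, take a point of $Z$ and the solution given by Lemma E.1(2). Set $\Omega_1$, $\Omega_2$, $\Omega_5$ and $\Omega_6$ equal to the identity. Then (E2) holds provided that

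$$\widehat Y=\operatorname{diag}(y_e)\oplus I_4,\qquad\widehat X=\operatorname{diag}(x_e)\oplus K|_{\mathbb R^2\oplus\mathbb R^2}. \tag{E6}$$

Choose the entries of $Y$ as follows.

- Type I vectors from a copy vertex receive the value at that vertex.
- Type I vectors from a cell $\{e,e'\}$ of a balance vertex receive $y_e+y_{e'}-\bar y$, where $\bar y$ is the mean of the four values at the vertex.
- Type II vectors receive $1$.
- Type III vectors receive one value for each of the two orbits.

Then $\widehat Y$ is diagonal and has the required entries on $E$. In each auxiliary plane, the two orbits contribute multiples of $\operatorname{diag}(1,4)$ and $\operatorname{diag}(16,1)$. These matrices are linearly independent, so a unique choice of the last two values gives (E6). Choose $X$ in the same way.

If all target entries in (E6) were $1$, this procedure would give $X=I$ and $Y=I$. The procedure is affine in the targets. Its Lipschitz constant in the maximum norm is absolute, because $t\ge1+m/2$ means that type III carries at least half of the weight in each auxiliary plane. All relaxation factors are therefore $1+O(2^Lc\sigma^2)$.

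Choose $\sigma$ so small that these factors are admissible and $6\sigma\le\varepsilon$. The map is then onto $Z$. For fixed $\eta$ and $\varepsilon$, such a $\sigma$ has $O(L+\log c)$ bits.

For hardness, take a system from Theorem 2.1(3). Add one variable and the equation of the unit sphere, so that the solution set lies in $[-1,1]^\ell$. The construction takes polynomial time, and a terminating schedule exists exactly when this set is nonempty.

For membership in $\exists\mathbb R$, introduce the entries of the partial products as variables. Termination is the system $P_0=I$, $P_i=M_i(r_i)P_{i-1}$, $P_{3n}=0$, together with the interval constraints on $r$. □
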